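\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\su}{\mathsf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}

\title{The Gompertz Law as an Optimality Condition:\\ Healthcare and Biological Age under Epstein-Zin Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing models of consumption, investment, and healthcare with aging assume that mortality grows exponentially. This paper derives that law from optimal behavior. An Epstein-Zin agent, with elasticity of intertemporal substitution $\psi>1$, risk aversion above $1/\psi$, and a positive Merton consumption rate, faces several causes of death. Each has its own biological clock and its own increasing hazard. Spending a fraction $h$ of wealth on cause $i$ multiplies the speed of its clock by $e^{-h/\alpha_i}$. Set $\beta=(\psi-1)\sum_i\alpha_i$. Suppose that the natural hazards eventually grow at rates above $\beta$, subject to a mild bound that allows a finite maximal lifespan. Then optimal mortality is asymptotic to $Le^{\beta t}$ in old age, and the shares of the causes of death become proportional to the $\alpha_i$. Biology and the financial market affect only the level $L$. Under stronger growth conditions, the law holds uniformly over all ages as the value of life becomes large. It also holds almost surely in old age in a model with random damage and regime switching. For general efficacy functions and asymptotically regular hazards, a variational formula gives the limiting slope. With one cause, exponential efficacy is the only efficacy that makes the slope of a treated agent independent of biology.
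\end{abstract}

\textbf{MSC (2020):} 91G10, 93E20, 91D20.

\section{Introduction}
On a logarithmic scale, adult mortality is close to a straight line in age. This is the law of Gompertz \cite{Gom}. Later cohorts lie on lower lines of nearly the same slope, and Vaupel \cite{Vau} has conjectured that even individuals share this slope. Two facts thus call for an explanation: the curve is a line, and progress changes its level while leaving its slope alone.

Guasoni and Huang \cite{GH} brought the Gompertz law into the theory of optimal healthcare, which goes back to \cite{Gro}; see also \cite{HJ,HPS,DS}. Aurand and Huang \cite{AH} extended their model to Epstein-Zin preferences, with the aim of understanding the downward shift across cohorts. In both papers, natural mortality is exponential by assumption, and healthcare subtracts from its growth rate. The line is therefore inherited, and healthcare tilts it. For instance, the US parameters in \cite[Table 1]{AH} turn a natural slope of $7.2\%$ into an old-age limiting slope of about $0.4\%$.

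Derivations of the law have mostly been sought in biology. Vitality and reliability theories obtain it from particular mechanisms of damage \cite{SM,LB,GG}; see \cite{LZZ} for a recent comparison. The closest attempt through optimization is by Abrams and Ludwig \cite{AL}. Within Kirkwood's theory of costly repair \cite{Kir}, they found that the law corresponds to one special trade-off between reproduction and added mortality.

In this paper, we separate the biology of aging from the technology that slows it, and show that the Gompertz law can come from the technology alone. We keep the preferences and the market of \cite{AH}. There are $n$ causes of death, and the hazard of each is a general increasing function of its own biological age. Spending a fraction $h$ of wealth on cause $i$ reduces the speed of its clock to $\phi_i(h)$. Relative risk aversion $\gamma$ and the elasticity of intertemporal substitution (EIS) $\psi$ satisfy the following, as in \cite{AH}.

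\begin{assump}\label{A1}
$\psi>1$ and $1/\psi<\gamma\neq1$. The Merton consumption rate $k$ in \eqref{k} is positive.
\end{assump}

Our main case is $\phi_i(h)=e^{-h/\alpha_i}$, in which each further unit of spending removes the same proportion of the remaining speed. Put $\beta_i=(\psi-1)\alpha_i$ and $\beta=\sum_i\beta_i$. Suppose that each natural hazard $m_i$ satisfies $\liminf m_i'/m_i>\beta$ and $\log m_i'=o(m_i)$. Theorem~\ref{T1} shows that, under every optimal strategy, mortality from cause $i$ satisfies
\begin{equation}\label{main}
M^i_t\sim\frac{\beta_i}{\beta}\,L\,e^{\beta t}\qquad\text{as }t\to\infty,
\end{equation}
for one constant $L>0$. The natural hazards may differ from each other, and may even explode at a finite age. Neither the slope nor the limiting shares depend on them, on the market, or on risk aversion. From some age on, the optimal plan has a closed form.

Three further results describe the reach of \eqref{main}. First, under a polynomial bound on $m_i'$ and a lower bound on $m_i'/m_i$ at all ages, total mortality is Gompertz \emph{at all ages}, up to a relative error inversely proportional to the value of life (Theorem~\ref{T2}). Second, for general $\phi_i$ and hazards whose growth rates have limits, the slope solves a one-dimensional minimization problem (Theorem~\ref{T3}). For one cause, this shows that exponential efficacy is also necessary for the slope under treatment to be independent of biology. Third, \eqref{main} holds almost surely, with a random $L$, when hazards are affine in randomly accumulating defects, under analogous growth conditions. Here the market and the rates of damage may switch among finitely many regimes (Theorem~\ref{T4}).

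The mechanism is a first-order condition. Let $u_t$ be the optimal consumption-wealth ratio. Whenever all causes are treated,
\[
\frac{\dot u_t}{u_t}=(\psi-1)\sum_{i=1}^n\frac{\phi_i(h^i_t)}{|\phi_i'(h^i_t)|}.
\]
No natural hazard appears here. Each clock is an exhaustible resource, and the identity is akin to Hotelling's rule \cite{Hot}. In old age, $u_t$ becomes proportional to mortality. The work lies in justifying these statements for a nonconcave, multidimensional problem whose hazards may explode, and in showing that the agent does eventually treat every cause.

The paper proceeds as follows. Section~\ref{S2} defines the clocks and the utility. Section~\ref{S3} reduces the control problem to a system of differential equations. Section~\ref{S4} states the main results, and Section~\ref{S5} discusses their implications and limits. Proofs are in Appendix~\ref{App}.

\section{Epstein-Zin Preferences with Biological Clocks}\label{S2}
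We work on a filtered probability space that satisfies the usual conditions, with trivial $\mathcal F_0$. Cause $i\in\{1,\dots,n\}$ has a \emph{natural hazard} $m_i:[0,\omega_i)\to(0,\infty)$, where $\omega_i\le\infty$, and an \emph{efficacy function} $\phi_i:[0,\infty)\to(0,1]$. Write
\[
b_i(s):=\frac{m_i'(s)}{m_i(s)},\qquad \alpha_i(h):=-\frac{\phi_i(h)}{\phi_i'(h)}.
\]
Thus $b_i$ is the natural rate of aging, and $\alpha_i$ is the marginal cost of a proportional slowdown.

\begin{assump}\label{A2}
Each $m_i$ is $C^1$ and nondecreasing, with $m_i(\omega_i-)=\infty$ and $\int_0^{\omega_i}m_i=\infty$. Each $\phi_i$ is continuous, decreasing, strictly convex, and $C^1$ on $(0,\infty)$, with $\phi_i(0)=1$. For each $i$, at least one of $b_i$ and $\alpha_i$ is bounded.
\end{assump}

Assumptions~\ref{A1} and \ref{A2} are in force throughout, except that Section~\ref{S43} replaces the latter. Let $h=(h^1,\dots,h^n)\ge0$ be the rates of healthcare spending relative to wealth, and $|h|=\sum_ih^i$. Biological ages and mortality are
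\begin{equation}\label{clock}
S^i_t=\int_0^t\phi_i(h^i_{t'})\,dt',\qquad M^i_t=m_i(S^i_t),\qquad M_t=\sum_iM^i_t .
\end{equation}
Let $\bar T\le\infty$ be the first time at which some $S^i$ reaches $\omega_i$. The dynamics $\dot M=(b-g(h))M$ of \cite{GH,AH}, with $g<b$, is the case $n=1$, $m_1(s)=M_0e^{bs}$, $\phi_1=1-g/b$.

At death, a fraction $\zeta\in(0,1)$ of wealth passes to a survivor with the same mortality. Let $\delta>0$ be the rate of time preference, and set
\[
\rho:=1-\frac1\psi,\qquad\theta:=\frac{1-\gamma}{\rho}<1,\qquad \kappa:=\frac{1-\zeta^{1-\gamma}}{1-\gamma}>0,\qquad a:=(\psi-1)\kappa .
\]
Following \cite[Proposition 2.1]{AH}, we describe utility before death, for a consumption stream $c$, by the backward equation
\begin{equation}\label{BSDE}
dV_t=-F(c_t,M_t,V_t)\,dt+d\mathcal M_t,\qquad F(c,m,v):=\frac\delta\rho c^\rho\big((1-\gamma)v\big)^{1-\frac1\theta}-\delta\theta v-(1-\gamma)\kappa mv .
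\end{equation}
Its certainty equivalent is $U:=((1-\gamma)V)^{1/(1-\gamma)}$. As mortality may explode, we assign a utility to every plan through minimal supersolutions, in the spirit of \cite{DHK,HHJ}.

\begin{definition}
Let $V$ be c\`adl\`ag and adapted on $[0,\bar T)$, with $(1-\gamma)V$ and its left limits positive. It is a \emph{solution} if $V+\int F(c,M,V)\,dt$ is a local martingale. It is a \emph{supersolution} if this process is a local supermartingale and $\E[\sup_{t<T\wedge\bar T}V_t^-]<\infty$ for all $T<\infty$. The utility $V_0^{c,h}$ is the infimum of $V_0$ over all supersolutions.
\end{definition}

\begin{proposition}\label{P1}
Suppose $\bar T=\infty$. Let $V$ be a solution with $\E[\sup_{t\le T}V_t^+]<\infty$ for all $T$, and
\begin{equation}\label{ratio}
\hat u_t:=\delta(c_t/U_t)^\rho\ge k_0+aM_t\quad\text{for some constant }k_0>0 .
\end{equation}
Then $V_0\le V_0^{c,h}$. Equality holds if also $\E[\sup_{t\le T}V_t^-]<\infty$ for all $T$.
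\end{proposition}
\begin{proof}See Section~\ref{pfP1}.\end{proof}

\begin{remark}
Condition \eqref{ratio} is the inequality required in \cite[Definition 2.3]{AH}. For $k_0>0$, our utility therefore agrees with theirs whenever their utility process is a solution in the above sense.
\end{remark}

\section{Problem Formulation}\label{S3}
The market has a safe rate $r$ and a stock with excess return $\mu$ and volatility $\sigma>0$, driven by a Brownian motion $W$. With a fraction $\pi$ invested in the stock, wealth follows
\[
dX_t=X_t(r+\mu\pi_t-|h_t|)\,dt-c_t\,dt+X_t\sigma\pi_t\,dW_t,\qquad X_0=x>0 .
\]
A \emph{strategy} is a predictable triple $(c,\pi,h)$ with $c,h\ge0$, with $c+\pi^2+|h|$ locally integrable in time, and with $X>0$ on $[0,\bar T)$. The agent maximizes $V_0^{c,h}$ over all strategies. Define
\begin{equation}\label{k}
k:=\delta\psi+(1-\psi)\Big(r+\frac{\mu^2}{2\gamma\sigma^2}\Big),\qquad \Phi(u):=\Big(\frac{\delta^\psi}{u}\Big)^{\frac1{\psi-1}},\qquad w(x,u):=\frac{(x\Phi(u))^{1-\gamma}}{1-\gamma}.
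\end{equation}

\subsection{A Verification Theorem}
For a deterministic measurable $h:[0,\infty)\to[0,\infty]^n$, put
\begin{equation}\label{J}
\Lambda_t:=k+aM_t+(\psi-1)|h_t|,\qquad D_t:=e^{-\int_0^t\Lambda},\qquad J(h):=\int_0^\infty D_t\,dt .
\end{equation}
Here $m_i=\infty$ on $[\omega_i,\infty)$ and $\phi_i(\infty)=\inf\phi_i$. Let $A:=\sup J\in(0,1/k]$. A maximizer of $J$ is called an \emph{optimal plan}. For such a plan, set $R_t:=\int_t^\infty D$ and $u_t:=D_t/R_t$.

\begin{theorem}\label{Ver}
Optimal plans exist, and the maximal utility is $w(x,1/A)$. Each optimal plan $h$, together with $c=uX$ and $\pi=\mu/(\gamma\sigma^2)$, is an optimal strategy. Conversely, under any optimal strategy, almost every path of $h$ is an optimal plan, and $c$ and $\pi$ are given by these formulas almost everywhere.
\end{theorem}
\begin{proof}See Sections~\ref{pfP2} and \ref{pfVer}.\end{proof}

Statements about optimal plans thus hold almost surely under every optimal strategy. Note that $\Lambda=k+(\psi-1)(\kappa M+|h|)$. Hence $\kappa$ is the value of a statistical life, relative to wealth.

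\subsection{Reduction to Ordinary Differential Equations}
For $q\ge0$, let
\[
H_i(q):=\min_{h\ge0}\{(\psi-1)h+q\phi_i(h)\},
\]
and denote the unique minimizer by $\hat h_i(q)$. It is continuous and nondecreasing in $q$. The function $H_i$ is concave and $C^1$, with $H_i'=\phi_i(\hat h_i)$. If $\hat h_i(q)>0$, then $qH_i'(q)=(\psi-1)\alpha_i(\hat h_i(q))$. Otherwise, $qH_i'(q)=q\le(\psi-1)\alpha_i(0+)$.

\begin{proposition}\label{P2}
Under any optimal plan, $\bar T=\infty$ and $S^i_t\uparrow\omega_i$ for all $i$. The functions
\begin{equation}\label{q}
q_i(t):=\int_t^\infty e^{-\int_t^{t'}u}\,a\,m_i'(S^i_{t'})\,dt',\qquad u_i:=aM^i+H_i(q_i),\qquad e_i:=q_iH_i'(q_i)
\end{equation}
are finite, the $e_i$ are bounded, $h^i=\hat h_i(q_i)$ almost everywhere, and
\begin{equation}\label{sys}
u=k+\sum_iu_i,\qquad \dot u_i=e_i\,u .
\end{equation}
\end{proposition}
\begin{proof}See Section~\ref{pfP2}.\end{proof}

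From now on we use the continuous version $h^i=\hat h_i(q_i)$.

\section{The Main Results}\label{S4}
We first treat exponential efficacy, then general efficacy, and finally random damage.

\subsection{Exponential Efficacy}
Let $\phi_i(h)=e^{-h/\alpha_i}$ for constants $\alpha_i>0$, and recall that $\beta_i=(\psi-1)\alpha_i$ and $\beta=\sum_i\beta_i$. Then
\begin{equation}\label{Hexp}
\hat h_i(q)=\alpha_i\log^+\frac q{\beta_i},\qquad H_i(q)=\min\{q,\beta_i\}+\beta_i\log^+\frac q{\beta_i},\qquad e_i=\min\{q_i,\beta_i\}.
\end{equation}
Write $E_1(z):=\int_z^\infty e^{-y}y^{-1}dy$ and $w_i(s):=\int_s^{\omega_i}e^{-am_i(y)/\beta_i}dy$.

\begin{theorem}\label{T1}
Suppose that efficacy is exponential, and consider any optimal plan.
\begin{itemize}
\item[(i)] For all $t\ge0$, $aM_t\le u_0e^{\beta t}$. On any interval where all $h^i$ are positive, there are constants $L>0$ and $C_i$ such that
\begin{equation}\label{exact}
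u_t=aLe^{\beta t},\qquad M^i_t+\frac{h^i_t}{\kappa}=\frac{\beta_i}{\beta}Le^{\beta t}+C_i .
\end{equation}
\item[(ii)] Suppose $\liminf_{s\uparrow\omega_i}b_i(s)>\beta$ for all $i$. Then all $h^i$ are positive on some interval $[t_0,\infty)$, on which
\begin{equation}\label{closed}
E_1\Big(\frac{u_t}\beta\Big)=\beta e^{-1-k/\beta}\prod_iw_i(S^i_t)^{\beta_i/\beta},\qquad \frac{w_i(S^i_t)}{w_i(S^i_{t_0})}=\frac{E_1(u_t/\beta)}{E_1(u_{t_0}/\beta)}.
\end{equation}
\item[(iii)] Suppose in addition that $\log m_i'(s)=o(m_i(s))$ as $s\uparrow\omega_i$, for all $i$. Then
\[
M^i_t\sim\frac{\beta_i}\beta Le^{\beta t}\quad\text{for all }i,\qquad\text{and hence}\qquad M_t\sim Le^{\beta t}.
\]
If $m_i'\le Cm_i^d$ for all $i$ and some constants $C,d\ge1$, then $M^i_t=\frac{\beta_i}\beta Le^{\beta t}+O(t)$.
\end{itemize}
\end{theorem}
\begin{proof}See Section~\ref{pfT1}.\end{proof}

Part (i) needs nothing beyond Assumption~\ref{A2}. Whatever the biology, mortality stays below a Gompertz curve. While all causes are treated, the total cost $\kappa M^i+h^i$ of each cause is exactly an exponential plus a constant. Some lower bound on $b_i$ is needed in (ii) and (iii), because healthcare cannot speed up a clock: if $\limsup b_i<\beta$, then \eqref{main} fails.

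As an example, take de Moivre's law $m_1(s)=1/(\omega-s)$. The natural lifetime is then uniform on $[0,\omega]$, and $b_1=m_1$ tends to infinity. All parts of the theorem apply for every $\beta$. Optimal healthcare removes the maximal lifespan and yields $M_t=Le^{\beta t}+O(t)$.

The next result is not restricted to old age.

\begin{theorem}\label{T2}
Suppose that efficacy is exponential and that, for all $i$,
\[
m_i'\le Cm_i^d\quad\text{for some }C,d\ge1,\qquad \underline b_i:=\inf_sb_i(s)>\max\Big\{\beta,\ \beta_i\frac{M_0}{m_i(0)}\Big\}.
\]
There are constants $\kappa_0$ and $C'$, depending only on $k$, $\psi$, the $\alpha_i$, and the $m_i$, such that the following holds for $\kappa\ge\kappa_0$. The optimal plan is unique, it is given by \eqref{exact}--\eqref{closed} with $t_0=0$, and
\[
\sup_{t\ge0}\Big|\frac{M_t}{M_0e^{\beta t}}-1\Big|\le\frac{C'}\kappa .
\]
\end{theorem}
\begin{proof}See Section~\ref{pfT1}.\end{proof}

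For one cause, the lower bound simply reads $\inf b_1>\beta$. When $\gamma>1$, we have $\kappa\to\infty$ as $\zeta\downarrow0$, while $k$ is unaffected. This limit relies on Epstein-Zin preferences: time-separable utility with $\psi>1$ forces $\gamma<1$, and so $\kappa<1/(1-\gamma)$.

\subsection{General Efficacy}
Suppose now that the limits $\bar b_i:=\lim_{s\uparrow\omega_i}b_i(s)\in[0,\infty]$ exist. For each $i$ with $\bar b_i=\infty$, suppose that
\begin{equation}\label{inf}
\bar\alpha_i:=\lim_{h\to\infty}\alpha_i(h)\in(0,\infty)\ \text{ exists},\qquad \log m_i'=o(m_i).
\end{equation}
For $y\ge0$, define
\[
c_i(y):=\begin{cases}\inf\{h\ge0:\bar b_i\phi_i(h)\le y\},&\bar b_i<\infty,\\ -\bar\alpha_i\log y,&\bar b_i=\infty,\end{cases}
\]
with $\inf\emptyset=\infty$. In the first case, $c_i(y)$ is the cost of holding the growth rate of cause $i$ at or below $y$.

\begin{theorem}\label{T3}
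Under these conditions, $y\mapsto y+(\psi-1)\sum_ic_i(y)$ has a unique minimizer $\beta^*$ on $[0,\infty)$. Under every optimal plan,
\[
\lim_{t\to\infty}\frac{\log M_t}t=\beta^*,\qquad\lim_{t\to\infty}\frac{\log M^i_t}t=\min\{\bar b_i,\beta^*\}.
\]
\end{theorem}
\begin{proof}See Section~\ref{pfT3}.\end{proof}

Thus all causes that naturally grow faster than $\beta^*$ are brought to the same slope. If every $\bar b_i$ is infinite, then $\beta^*=(\psi-1)\sum_i\bar\alpha_i$, so efficacy need only be exponential asymptotically. For $n=1$, $\bar b_1=b$, and $\phi_1=1-g/b$ with $g'(0+)=\infty$, we recover the slope $b-g((g')^{-1}(\psi-1))$ of the model in \cite{GH,AH}.

\begin{corollary}\label{Cor}
Let $n=1$ and $m_1(s)=M_0e^{bs}$, with $b>b_0:=(\psi-1)\alpha_1(0+)$. The slope $\beta^*$ is the same for all $b>b_0$ if and only if $\phi_1$ is exponential.
\end{corollary}
\begin{proof}
We have $\beta^*=b\phi_1(\hat h_1(b))=(\psi-1)\alpha_1(\hat h_1(b))$, and $\hat h_1$ maps $(b_0,\infty)$ onto $(0,\infty)$. So $\beta^*$ is constant exactly when $\alpha_1(\cdot)$ is.
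\end{proof}

The range $b>b_0$ is the one in which the limiting spending $\hat h_1(b)$ is positive.

\subsection{Random Damage and Regime Switching}\label{S43}
Let $Y$ be a finite-state Markov chain with rates $Q_{yy'}$ and $Y_0=y_0$. The coefficients $r,\mu,\sigma$ are now functions of $Y$, and we assume $\underline k:=\min_yk(y)>0$. We replace \eqref{clock} by
\[
M^i_t=m_i^0+\epsilon_iN^i_t,\qquad m_i^0,\epsilon_i>0,
\]
where $N^i$ counts defects of type $i$, starts at zero, and has intensity
\[
\lambda_i(N^i_{t-},Y_{t-})\,e^{-h^i_t/\alpha_i}.
\]
The $N^i$ are obtained by thinning Poisson random measures. These measures, $W$, and $Y$ are independent and generate the filtration. Now $\bar T$ is the explosion time of $N$.

\begin{assump}\label{A3}
The $\lambda_i$ are positive. For all $i,y,y'$, the ratio $\lambda_i(l,y)/\lambda_i(l,y')$ is bounded in $l$, and
\[
\lim_{l\to\infty}\frac{\lambda_i(l+1,y)}{\lambda_i(l,y)}=1,\qquad\liminf_{l\to\infty}\frac{\lambda_i(l,y)}l>\beta .
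\]
\end{assump}

Untreated damage may explode in finite time, as it does for $\lambda_i=(1+l)^2$. For $j\in\mathbb N_0^n$, write $m(j):=\sum_i(m_i^0+\epsilon_ij_i)$. Put $\nu:=\frac{\gamma-1}{\psi-1}$ and $\ell(z):=(z^\nu-1)/\nu$. For a positive function $v(j,y)$, define
\begin{align*}
q_i[v](j,y)&:=\lambda_i(j_i,y)\,\ell\Big(\frac{v(j+\be_i,y)}{v(j,y)}\Big),\\
\cB v(j,y)&:=k(y)+am(j)+\sum_iH_i(q_i[v])+\sum_{y'\ne y}Q_{yy'}\,\ell\Big(\frac{v(j,y')}{v(j,y)}\Big).
\end{align*}
Here $\be_i$ is the $i$th unit vector and $H_i$ is as in \eqref{Hexp}, with $H_i(q)=q$ and $\hat h_i(q)=0$ for $q<0$.

\begin{theorem}\label{T4}
Under Assumption~\ref{A3}, the equation $u=\cB u$ has a positive solution with $u\sim am$ as $|j|\to\infty$. The maximal utility is $w(x,u(0,y_0))$. The optimal strategy is unique up to null sets, and is the feedback
\[
c=uX,\qquad\pi=\frac\mu{\gamma\sigma^2},\qquad h^i=\hat h_i(q_i[u]).
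\]
Under this strategy, almost surely, $\bar T=\infty$, all $h^i$ are eventually positive, and
\[
M^i_t\sim\frac{\beta_i}\beta Le^{\beta t}\quad\text{for all }i,
\]
where $L\in(0,\infty)$ is a random variable with a density.
\end{theorem}
\begin{proof}See Section~\ref{pfT4}.\end{proof}

Different histories of health, markets, and medicine thus lead to different levels and a common slope. This is, asymptotically, the proportional frailty structure of \cite{VMS}, with the common rate of aging conjectured in \cite{Vau}. In effect, optimal healthcare turns the damage process into a linear birth process of the kind that Le Bras \cite{LB} postulated.

\section{Cohorts and Causes of Death}\label{S5}
Consider two cohorts that satisfy the conditions of Theorem~\ref{T1}(iii), with the same $\psi$ and $\alpha_i$. They may differ in their natural hazards and investment opportunities. Their log-mortality curves are asymptotically parallel.

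If a cohort treats all causes from the start, as in Theorem~\ref{T2}, its level is determined by
\[
E_1\Big(\frac{aL}\beta\Big)=\beta e^{-1-k/\beta}\prod_i\Big(\int_0^{\omega_i}e^{-am_i(s)/\beta_i}ds\Big)^{\beta_i/\beta}.
\]
Within this regime, lower hazards, slower clocks, and a higher interest rate or Sharpe ratio all reduce $L$. Moreover, the maximal utility is $w(x,aL)$. For fixed preferences and $\zeta$, a shift from $L$ down to $L'$ is therefore worth exactly as much as multiplying wealth by $(L/L')^{1/(\psi-1)}$.

The limiting shares $\beta_i/\beta$ give a quantitative form to the synchrony of aging argued for by Williams \cite{Wil}, and to the complementarity between competing risks in \cite{DPS}. Dividing one natural hazard by a constant does not change that cause's share of deaths in old age, because the agent slows the other clocks by comparison.

These results are theoretical, and we have not calibrated them. Outside Theorem~\ref{T2}, the Gompertz law for mortality itself is an old-age limit, which becomes relevant once $aM$ is large relative to $k+\beta$. Theorem~\ref{T4} concerns individual hazards, and selection can make the hazard of a cohort behave differently. We also retain two simplifications of \cite{GH,AH}: efficacy depends on spending relative to wealth, and survivors inherit the mortality of the deceased.

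\appendix
\section{Proofs}\label{App}
Constants denoted by $C$ may change from line to line.

\subsection{Proof of Proposition~\ref{P1}}\label{pfP1}
Let $V'$ be a supersolution and $\eps\in(0,1)$. Put $y_t:=1-\eps\exp(\int_0^t\hat u)$, and let $T$ be the first zero of $y$. By \eqref{ratio}, both $T$ and $\int_0^TM$ are bounded. We have
\[
F(c,M,V)=\big(\theta\hat u-\delta\theta-(1-\gamma)\kappa M\big)V .
\]
Replacing $V$ by $\underline V:=y^\theta V$ replaces $\hat u$ by $\hat u/y$. Since $\dot y/y=\hat u-\hat u/y$, the process $\underline V$ is a solution on $[0,T)$.

The first term of $F$ in \eqref{BSDE} is nonincreasing in $v$, because $\theta<1$. By the Meyer-Tanaka formula,
\[
Z_t:=e^{-\int_0^t(\delta\theta+(1-\gamma)\kappa M)}\,(\underline V_t-V'_t)^+
\]
is a local submartingale on $[0,T)$. If $\gamma<1$, then $(\underline V-V')^+\le\underline V\le V$, and $\underline V_t\to0$ as $t\uparrow T$. If $\gamma>1$, then $(\underline V-V')^+\le(V')^-$, and $\underline V_t\to-\infty$. In both cases, $Z$ is dominated by an integrable variable and tends to zero. Hence $Z_0=0$, that is, $(1-\eps)^\theta V_0\le V_0'$. Letting $\eps\downarrow0$ gives $V_0\le V_0^{c,h}$. Under the last condition of the proposition, $V$ is itself a supersolution, so equality holds.\qed

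\subsection{Existence of Optimal Plans and Proof of Proposition~\ref{P2}}\label{pfP2}
\textbf{Step 1: existence.} Clocks are $1$-Lipschitz. Along a subsequence of a maximizing sequence, they converge locally uniformly and their derivatives converge weakly. The map $\phi_i^{-1}:[\phi_i(\infty),1]\to[0,\infty]$ is convex and lower semicontinuous, and $h^i=\phi_i^{-1}(\dot S^i)$. So $\int_0^t\Lambda$ is lower semicontinuous under this convergence. As $D_t\le e^{-kt}$, the reverse Fatou lemma shows that the limit is optimal.

Fix any optimal plan, and let $T^*:=\sup\{t:D_t>0\}$. If a clock reaches $\omega_i$ at a finite time $t$, then $\int_0^tM^i\ge\int_0^{\omega_i}m_i=\infty$. Hence $T^*\le\bar T$. Moreover, $D_t\to0$ as $t\uparrow T^*$. Otherwise $T^*<\bar T$, and setting $h=0$ after $T^*$ would increase $J$. On $[0,T^*)$,
\[
\dot R=-uR,\qquad\dot u=u(u-\Lambda),\qquad u\ge k+aM,
\]
where the inequality holds because $M$ is nondecreasing. For now, define
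\[
q_i(t):=\frac1{R_t}\int_t^{T^*}R\,a\,m_i'(S^i)\,dt'\in[0,\infty].
\]

\textbf{Step 2: displacing a clock.} Let $A(s)$ be the supremum of $J$ when the clocks start from $s$. Fix $t\in(0,T^*)$ and $i$, and put $f(\Delta):=u_tA(S_t+\Delta\be_i)-1$. We claim that
\begin{equation}\label{sub}
\liminf_{\Delta\uparrow0}\frac{f(\Delta)}{|\Delta|}\ge q_i(t),\qquad\text{and}\qquad\liminf_{\Delta\downarrow0}\frac{f(\Delta)}{\Delta}\ge-q_i(t)\quad\text{if }q_i(t)<\infty .
\end{equation}
Take a continuation from the displaced state whose discount rate $\Lambda'$ is such that $\Lambda'-\Lambda$ has one sign. The inequality $e^{-z}\ge1-z$ and Tonelli's theorem give
\[
f(\Delta)\ge-\frac1{R_t}\int_t^{T^*}R\,(\Lambda'-\Lambda)\,dt' .
\]
For $\Delta<0$, keep the same $h$ and apply Fatou's lemma. For $\Delta>0$ and bounded $b_i$, we have $\omega_i=\infty$ and again keep $h$. Then $0\le(\Lambda'-\Lambda)/\Delta\le Cu$ for $\Delta\le1$. Since $Ru=D$ is integrable, dominated convergence applies.

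For $\Delta>0$ and $\alpha_i\le\bar\alpha$, fix $l>M^i_t$ and let $\chi:=\min\{1,(l+1-m_i)^+\}$. This function is Lipschitz with compact support in $[0,\omega_i)$. Use the clock $S^i+\Delta\chi(S^i)$, whose speed is $\dot S^i(1-\Delta|\chi'(S^i)|)$. As $(\log\phi_i)'\le-1/\bar\alpha$, this speed requires extra spending of at most $-\bar\alpha\log(1-\Delta|\chi'|)$. For small $\Delta$, the quotient $(\Lambda'-\Lambda)/\Delta$ is nonnegative and uniformly bounded. Its upper limit is at most
\[
m_i'(S^i)\big(a+(\psi-1)\bar\alpha\,1_{\{l<M^i<l+1\}}\big).
\]
Since $q_i(t)<\infty$, the contribution of the indicator vanishes as $l\to\infty$. This proves \eqref{sub}.

\textbf{Step 3: the minimum condition.} Let $t\in(0,T^*)$ be a Lebesgue point of $h^i$ and $\phi_i(h^i)$. Replace $h^i$ on $[t-\eps,t]$ by a constant $z\ne h^i_t$. This changes $\int_0^tD$ by $O(\eps^2)$, and changes $\int_0^t\Lambda$ by $\eps(\psi-1)(z-h^i_t)+o(\eps)$. It displaces the clock at time $t$ by $\Delta=\eps(\phi_i(z)-\phi_i(h^i_t))+o(\eps)$. By optimality,
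\[
e^{-\eps(\psi-1)(z-h^i_t)+o(\eps)}\,(1+f(\Delta))\le1+O(\eps^2).
\]
Taking $z>h^i_t$ and using \eqref{sub} shows that $q_i(t)<\infty$. Taking any $z$ then gives
\[
(\psi-1)h^i_t+q_i(t)\phi_i(h^i_t)\le(\psi-1)z+q_i(t)\phi_i(z).
\]
So $h^i=\hat h_i(q_i)$ almost everywhere. Being finite almost everywhere, $q_i$ is finite on all of $[0,T^*)$, and $\dot q_i=uq_i-am_i'(S^i)$.

\textbf{Step 4: the identities.} If $\alpha_i$ is bounded, so is $e_i$. If $b_i$ is bounded, then $e_i\le q_i\le\sup b_i$, because $am_i'(S^i)\le u\sup b_i$ and $\int_t^{T^*}Ru=R_t$. Since $\dot S^i=H_i'(q_i)$,
\[
\dot u_i=am_i'H_i'+H_i'\,(uq_i-am_i')=e_iu .
\]
Also, $\Lambda=k+\sum_i(u_i-e_i)$. Thus $\mathcal E:=u-k-\sum_iu_i$ satisfies $\dot{\mathcal E}=u\mathcal E$, and $R\mathcal E$ is constant. As $t\uparrow T^*$, we have $R\to0$ and $Ru=D\to0$. Also $Ru_i\to0$, since $0\le u_i\le u_i(0)+C\log(R_0/R)$. Hence $\mathcal E=0$. (This is the analogue of Michel's transversality condition \cite{Mic}.)

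It follows that $\dot u\le Cu$. If $T^*$ were finite, then $R_t=R_0\exp(-\int_0^tu)$ would not tend to zero. So $T^*=\bar T=\infty$, and $q_i$ is given by \eqref{q}. Finally, suppose $S^i_\infty<\omega_i$. Then $m_i'(S^i)$ is bounded, and hence so are $q_i$ and $h^i$. This forces $S^i_t\to\infty$, a contradiction.\qed

\subsection{Proof of Theorem~\ref{Ver}}\label{pfVer}
We prove a lemma that also covers Section~\ref{S43}, where $k=k(Y)$ in the definition of $\Lambda$. Fix a strategy. Consider a positive adapted process $\su$ on $[0,\bar T)$ of one of two types.
\begin{itemize}
\item[(a)] It is locally absolutely continuous. We then set $\cG:=\dot\su/\su$.
\item[(b)] It is a function of $(N,Y)$. We then let $\cG$ be the sum, over all possible transitions, of the intensity times $\ell(\su'/\su)$, where $\su'$ is the value after the transition.
\end{itemize}
Call $\su$ a \emph{test process} if $\cG\ge\su-\Lambda$ almost everywhere. Call it \emph{tame} if it is bounded and, in case (b), constant on $\{M\ge K\}$ for some $K$.

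\begin{lemma}\label{LV}
Let $\su$ be a test process. Suppose that there are stopping times $\tau_j<\bar T$ increasing to $\bar T$, and tame test processes $\su^l$ converging to $\su$ uniformly on each stochastic interval $[0,\tau_j]$. Then $V_0^{c,h}\le w(x,\su_0)$. Equality requires
\begin{equation}\label{star}
c=\su X,\qquad\pi=\frac\mu{\gamma\sigma^2},\qquad\cG=\su-\Lambda\qquad\text{a.e. on }[0,\bar T).
\end{equation}
Conversely, \eqref{star} implies equality if $\bar T=\infty$ and $\su\ge k_0+aM$ for some $k_0>0$.
\end{lemma}

\begin{proof}
We use a perturbation of the candidate value, in the spirit of \cite{HHJ,BL}. For any test process $\su$ and deterministic $C^1$ function $\xi\ge0$, put
\[
\hat U:=X\Phi(\su),\qquad U:=\hat U+\xi,\qquad V:=\frac{U^{1-\gamma}}{1-\gamma}.
\]
By It\^o's formula, $V+\int F(c,M,V)\,dt$ has drift $U^{-\gamma}\cD$. The controls $c$ and $\pi$ enter $\cD$ through
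\[
\frac\delta\rho c^\rho U^{1-\rho}-c\Phi(\su)\le\frac{U\su}{\psi-1},\qquad \mu\pi\hat U-\frac{\gamma(\sigma\pi\hat U)^2}{2U}\le\frac{\mu^2U}{2\gamma\sigma^2}.
\]
Let $\mathcal S\ge0$ be the total gap in these inequalities. For $\xi=0$, it vanishes exactly when $c=\su X$ and $\pi=\mu/(\gamma\sigma^2)$. Collecting terms,
\begin{equation}\label{drift}
\cD=\frac{\hat U(\su-\Lambda-\cG)}{\psi-1}+\xi\Big(\frac{\su-k-aM}{\psi-1}-r\Big)+\dot\xi+\mathcal J-\mathcal S ,
\end{equation}
where $\mathcal J=0$ in case (a). In case (b), a transition that multiplies $\Phi(\su)$ by $z$ contributes to $\mathcal J$ its intensity times $G(\hat U,\xi)-G(\hat U,0)$, where
\[
G(\hat U,\xi):=\frac{\hat U+\xi}{1-\gamma}\Big[\Big(\frac{z\hat U+\xi}{\hat U+\xi}\Big)^{1-\gamma}-1\Big],\qquad G(\hat U,0)=-\frac{\hat U\,\ell(\su'/\su)}{\psi-1}.
\]
The derivative $\partial_\xi G$ is continuous on the closed quadrant without the origin, and homogeneous of degree zero. It is therefore bounded. For a tame process, only finitely many transitions contribute and their intensities are bounded, so $\mathcal J\le C\xi$.

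Apply this to $\su^l$ with $\xi_t=e^{-C_lt}/l$ and $C_l>0$ large. Then $\cD\le0$, and $U\ge\xi$. So the resulting process $V^l$ is a supersolution. Letting $l\to\infty$ gives $V_0^{c,h}\le w(x,\su_0)$.

Now take $\su$ itself and $\xi=0$, so that $V=w(X,\su)$. The process $K:=-\int U^{-\gamma}\cD\,dt$ is continuous and nondecreasing, and it vanishes exactly when \eqref{star} holds. Suppose it does not vanish. Choose $j$ and a stopping time $\tau\le\tau_j$ with $\E[K_\tau]>0$, such that $X^{\pm1}$, $\su^{\pm1}$, $K$, and $\int(1+c+M)\,dt$ are bounded on $[0,\tau]$. Near the range of $V$, the map $F(c_t,M_t,\cdot)$ has Lipschitz constant $C(1+c_t+M_t)$. On $[0,\tau]$, set
\[
I_t:=C\int_0^t(1+c+M),\qquad V'_t:=V_t-\eta e^{I_t}\,\E[K_\tau-K_t\mid\mathcal F_t]+\eta'e^{-I_t},
\]
with $\eta>0$ small and $0<\eta'<\eta\E[K_\tau]$. The finite variation part of $V'+\int F(c,M,V')\,dt$ has increments at most $-(1-\eta e^I)\,dK\le0$. For large $l$ we have $V'_\tau\ge V^l_\tau$, by uniform convergence. The process equal to $V'$ before $\tau$ and to $V^l$ from $\tau$ on is thus a supersolution. Its initial value is less than $w(x,\su_0)$, so equality fails.

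Finally, suppose that \eqref{star} holds, $\bar T=\infty$, and $\su\ge k_0+aM$. Then $V$ is a solution with $\hat u=\su$. If $\gamma>1$, then $V^+=0$. If $\gamma<1$, then $V\le CX^{1-\gamma}$, and $X$ is dominated by a stochastic exponential with bounded coefficients. Proposition~\ref{P1} gives $V_0^{c,h}\ge w(x,\su_0)$.
\end{proof}

To prove the theorem, fix a strategy and define $D$ pathwise by \eqref{J}. As in Section~\ref{pfP2}, $D_t\to0$ as $t\uparrow\bar T$. By the definition of $A$, we have $\int_0^tD<A$ for $t<\bar T$. For $\eps\ge0$, put
\[
\su^{(\eps)}_t:=\max\Big\{k,\ \frac{D_t}{A+\eps-\int_0^tD}\Big\}.
\]
Where $\su^{(\eps)}>k$, we have $\cG=\su^{(\eps)}-\Lambda$. Almost everywhere on the remaining set, $\cG=0>k-\Lambda$. So these are test processes, and they are tame for $\eps>0$. They converge to $\su:=\su^{(0)}$ uniformly up to the first time at which $\su+1/D\ge j$.

Lemma~\ref{LV} gives $V_0^{c,h}\le w(x,1/A)$. If equality holds, then \eqref{star} forces $\su>k$ almost everywhere. Hence $A-\int_0^tD\le D_t/k\to0$, which means that $J(h)=A$ almost surely and $\su=u$. Conversely, for an optimal plan we have $\bar T=\infty$ and $\su=u\ge k+aM$, so the last part of the lemma applies.\qed

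\subsection{Proofs of Theorems~\ref{T1} and \ref{T2}}\label{pfT1}
The first lemma holds for general efficacy. Let $\bar e$ be an upper bound for $\sum_ie_i$. By Proposition~\ref{P2}, $M^i$, $u_i$, and $u$ tend to infinity.

\begin{lemma}\label{LE}
Under any optimal plan, the following hold.
\begin{itemize}
\item[(a)] $q_i(t)\ge\dfrac{aM^i_t}{u_t+\bar e}\,\inf_{t'\ge t}b_i(S^i_{t'})$.
\item[(b)] If $\alpha_i$ is bounded and $\log^+m_i'=o(m_i)$, then $aM^i\sim u_i$.
\item[(c)] If $m_i'\le Cm_i^d$ with $d\ge1$, then $q_i\le C'(u/a)^{d-1}$, where $C'$ depends only on $C,d,k,\bar e$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Since $\dot u\le\bar eu$,
\[
\frac d{dt}\,\frac R{u+\bar e}\ge-R\,\frac{u(u+2\bar e)}{(u+\bar e)^2}\ge-R .
\]
Hence $\int_t^\infty R\ge R_t/(u_t+\bar e)$. Now use that $M^i$ is nondecreasing.

(b) For $0<\eps<1/(2\bar e)$, we have $am_i'(S^i)\le C_\eps e^{\eps u_i}$. Also $u_i(t')\le u_i(t)+\bar e\int_t^{t'}u$. Thus \eqref{q} gives $q_i\le2C_\eps e^{\eps u_i}/k$, and so $\log^+q_i=o(u_i)$. As $qH_i'(q)$ is bounded, $H_i(q_i)\le C(1+\log^+q_i)=o(u_i)$.

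(c) We have $am_i'(S^i)\le Cu\,(u/a)^{d-1}$. With $y=\int_t^{t'}u$, we also have $u_{t'}\le u_t(1+\bar ey/k)$. Therefore
\[
q_i(t)\le C(u_t/a)^{d-1}\int_0^\infty e^{-y}(1+\bar ey/k)^{d-1}dy .\qedhere
\]
\end{proof}

\begin{lemma}\label{LS}
Let $z_1,\dots,z_n$ be positive and locally absolutely continuous, let $z=\sum_iz_i$, and let $b>\beta$. Suppose that, for each $\eps>0$ and almost all large $t$,
\[
\min\{bz_i,(\beta_i-\eps)z\}\le\dot z_i\le(\beta_i+\eps)z\qquad\text{for all }i .
\]
Then $z_i/z\to\beta_i/\beta$.
\end{lemma}
\begin{proof}
The share $p_i=z_i/z$ eventually satisfies
\[
\dot p_i\ge\min\{(b-\beta-n\eps)p_i,\ \beta_i-\eps-(\beta+n\eps)p_i\}.
\]
For small $\eps$, the right side is positive when $0<p_i<(\beta_i-\eps)/(\beta+n\eps)$. Hence $\liminf p_i\ge\beta_i/\beta$ for each $i$. The shares sum to one, so they converge.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
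(i) By \eqref{sys} and \eqref{Hexp}, $\dot u\le\beta u$, so $aM\le u\le u_0e^{\beta t}$. Where all $h^i>0$, we have $\dot u=\beta u$, $\dot u_i=\beta_iu$, and $u_i=aM^i+\beta_i+(\psi-1)h^i$. This gives \eqref{exact}.

(ii) Choose $b$ with $\beta<b<\liminf b_i$ for all $i$. If $q_i>\beta_i$, then $\dot u_i=\beta_iu$. If $q_i\le\beta_i$, then $aM^i\ge u_i-\beta_i$. In that case Lemma~\ref{LE}(a) gives, for large $t$,
\begin{equation}\label{low}
\beta_iu\ge\dot u_i=q_iu\ge bu_i .
\end{equation}
Since $u\sim\sum_iu_i$, Lemma~\ref{LS} yields $u_i/u\to\beta_i/\beta$. As $b>\beta$, \eqref{low} is then impossible for large $t$. So all $q_i$ exceed $\beta_i$ on some interval $[t_0,\infty)$.

On this interval, $u_i=\beta_i(u/\beta+g_i)$ for constants $g_i$ with $\sum_i\beta_ig_i=-k$. Also $u_i=aM^i+\beta_i(1-\log\dot S^i)$. Therefore
\[
e^{-am_i(S^i)/\beta_i}\,\dot S^i=e^{1-g_i-u/\beta}.
\]
Integrate over $[t,\infty)$, using $S^i\uparrow\omega_i$ and $\dot u=\beta u$. This gives $w_i(S^i_t)=e^{1-g_i}E_1(u_t/\beta)/\beta$, which implies both identities in \eqref{closed}.

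(iii) Lemma~\ref{LE}(b) gives $aM^i\sim u_i\sim(\beta_i/\beta)aLe^{\beta t}$. Under the polynomial bound, Lemma~\ref{LE}(c) gives $h^i_t=O(t)$, and we conclude from \eqref{exact}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Let $a\ge1$ and $\bar e=\beta$. All constants below are independent of $a$ and of the optimal plan. By \eqref{sys} and Lemma~\ref{LE}(c),
\[
0\le u_t-aM_t\le C\big(1+\log^+(u_t/a)\big).
\]
At $t=0$, this bounds $u_0/a$. Since $u_t\le u_0e^{\beta t}$, it follows that
\begin{equation}\label{err}
0\le u_t-aM_t\le C(1+t).
\end{equation}
Put $\underline p_i:=\min\{m_i(0)/M_0,\beta_i/\beta\}$, so that $\underline b_i\underline p_i>\beta_i$ by assumption. Suppose that there is a first time $t_1\ge0$ at which some $q_i\le\beta_i$. On $[0,t_1]$, the difference $u_i-(\beta_i/\beta)u$ is constant. So $u_i/u$ lies between $u_i(0)/u_0$ and $\beta_i/\beta$. By \eqref{err}, $u_i(0)/u_0\ge am_i(0)/(aM_0+C)$. Since $u\ge aM_0$, Lemma~\ref{LE}(a) gives, at time $t_1$,
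\[
\beta_i\ge q_i\ge\underline b_i\,\frac{u_i-\beta_i}{u+\beta}\ge\underline b_i\underline p_i-\frac Ca .
\]
This is false for large $a$. Hence $t_0=0$ and $u_t=u_0e^{\beta t}$. Now \eqref{closed} determines $u_0$ and $S$, so the plan is unique. Finally,
\[
a(M_te^{-\beta t}-M_0)=(u_0-aM_0)-e^{-\beta t}(u_t-aM_t),
\]
and the right side is bounded by \eqref{err}.
\end{proof}

\subsection{Proof of Theorem~\ref{T3}}\label{pfT3}
For $\bar b_i=\infty$, write $\beta_i=(\psi-1)\bar\alpha_i$. For $p\in[0,1]$, define
\[
\Gamma_i(p):=\begin{cases}\bar b_iH_i'(\bar b_ip),&\bar b_i<\infty,\\ \beta_i/p,&\bar b_i=\infty.\end{cases}
\]
Each $\Gamma_i:[0,1]\to[0,\infty]$ is continuous and nonincreasing, with $\Gamma_i(0)=\bar b_i$.

\textbf{Step 1: the minimizer.} The function $\Gamma_i$ is the derivative of $H_i(\bar b_ip)$ or of $\beta_i\log p$. Let $p^*$ maximize the sum of these concave functions over the simplex. There is a multiplier $\beta^*\in[0,\infty)$ with $\Gamma_i(p_i^*)\le\beta^*$ for all $i$, and with equality when $p_i^*>0$. Write
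\[
y+(\psi-1)\sum_ic_i(y)=\sum_i\big(p_i^*y+(\psi-1)c_i(y)\big).
\]
If $p_i^*>0$, the $i$th term has the unique minimizer $\Gamma_i(p_i^*)=\beta^*$. If $p_i^*=0$, then $\bar b_i\le\beta^*$, so $c_i(\beta^*)=0=\min c_i$. Thus $\beta^*$ is the unique minimizer of the sum.

\textbf{Step 2: growth rates.} Let $z:=\sum_iu_i\sim u$ and $p_i:=u_i/z$. We claim that $aM^i\sim u_i$, and that
\begin{equation}\label{rate}
t_l\to\infty\ \text{ and }\ p_i(t_l)\to p\qquad\Longrightarrow\qquad\frac{\dot u_i}{u_i}(t_l)\to\Gamma_i(p).
\end{equation}
By \eqref{sys}, $\dot u_i/u_i=(1+o(1))H_i'(q_i)\,q_i/p_i$.

Suppose $\bar b_i<\infty$. Then $q_i$ is bounded, so $aM^i\sim u_i$. Since $M^i_{t'}\le M^i_te^{C(t'-t)}$ and $u$ is nondecreasing, for large $t$ we have
\[
q_i(t)\le\frac{aM^i_t}{u_t-C}\,\sup_{t'\ge t}b_i(S^i_{t'}).
\]
Together with Lemma~\ref{LE}(a), this gives $q_i/p_i\to\bar b_i$, and \eqref{rate} follows.

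Suppose $\bar b_i=\infty$. By \eqref{inf}, parts (b) and (a) of Lemma~\ref{LE} give $aM^i\sim u_i$ and $q_i/p_i\to\infty$. Along a subsequence where $q_i\to\infty$, we have $e_i\to\beta_i$, so the limit is $\beta_i/p$. Along a subsequence where $q_i$ is bounded, $p=0$ and $H_i'(q_i)$ is bounded away from zero, so the limit is $\infty$. This proves \eqref{rate}.

\textbf{Step 3: total mortality.} Given $\eps>0$, choose $\bar p$ in the simplex, with positive entries, such that $\Gamma_i(\bar p_i)\le\beta^*+\eps$ for all $i$. The function $\max_iu_i/\bar p_i$ is at least $z$, and a maximizing index has $p_i\ge\bar p_i$. By \eqref{rate} and compactness, its logarithmic derivative is eventually at most $\beta^*+2\eps$.

Similarly, $\min\{u_i/p_i^*:p_i^*>0\}$ is at most $z$, and a minimizing index has $p_i\le p_i^*$. Its logarithmic derivative is eventually at least $\beta^*-\eps$. Hence $t^{-1}\log z\to\beta^*$, and $aM\sim z$.

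\textbf{Step 4: single causes.} From $u_i\le z$ and \eqref{rate}, $\limsup t^{-1}\log u_i\le\min\{\bar b_i,\beta^*\}$. Let $y<\min\{\bar b_i,\beta^*\}$, and choose $\eta\in(0,1)$ with $\Gamma_i(\eta)>y$. For large $t$, we have $z\ge e^{yt}$. At such times, $u_i\le\eta e^{yt}$ implies $p_i\le\eta$, and hence $\dot u_i/u_i>y$. So $u_ie^{-yt}$ is bounded away from zero, which gives the matching lower bound.\qed

\subsection{Proof of Theorem~\ref{T4}}\label{pfT4}
The value $\cB v(j,y)$ depends on $v$ only through the ratios of neighboring values to $v(j,y)$, and increases with them. This gives a comparison principle:
\begin{quote}
(CP) Suppose that $v\le\cB v$ and $v'\ge\cB v'$ at a state, and that $v/v'$ is at least as large there as at all its successors. Then $v\le v'$ at that state.
\end{quote}
Indeed, $v\le\cB v\le\cB v'\le v'$ there.

\textbf{Step 1: an approximate solution.} Put
\[
\tilde q_i:=\frac{\epsilon_i\lambda_i(j_i,y)}{m(j)},\qquad\tilde u:=k(y)+am(j)+\sum_iH_i(\tilde q_i).
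\]
We claim that $v=\tilde u$ satisfies, as $|j|\to\infty$,
\begin{equation}\label{three}
v\sim am,\qquad v(j+\be_i,y)-v(j,y)\to a\epsilon_i,\qquad v(j,y')-v(j,y)=O(1).
\end{equation}
The first property holds because $\log\lambda_i(l,y)=o(l)$. For the others, use
\begin{equation}\label{Lip}
|H_i(q)-H_i(q')|\le\min\{\beta_i|\log(q/q')|,\ |q-q'|\},\qquad q,q'>0 .
\end{equation}
When $j_i$ increases by one, the other $\tilde q_l$ change by a factor tending to one. So does $\tilde q_i$ along sequences with $j_i\to\infty$. Along sequences with $j_i$ bounded, both values of $\tilde q_i$ tend to zero. A change of regime multiplies each $\tilde q_i$ by a factor bounded away from zero and infinity. This proves the claim.

For any $v$ satisfying \eqref{three}, we have $q_i[v]=(1+o(1))\tilde q_i$, and the regime terms in $\cB v$ are $O(1/m)$. By \eqref{Lip}, $\cB v=\tilde u+o(1)$. So for each $\eps>0$ there is $K_\eps$ such that
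\begin{equation}\label{barrier}
\cB(\tilde u+\eps)\le\tilde u+\eps,\qquad\cB(\tilde u-\eps)\ge\tilde u-\eps>0\qquad\text{on }\{m\ge K_\eps\}.
\end{equation}
No transition leaves this set.

\textbf{Step 2: the exact solution.} Given positive values at the successors of a state, the equation $v=\cB v$ at that state has a unique positive root. The root is continuous and increasing in those values. Fix $K$, start from $\underline k+a\min\{m,K\}$, and repeatedly replace the values on the finite set $\{m<K\}$ by these roots. The iterates increase and are bounded by $\max_yk(y)+aK$. Their limit $u^K$ satisfies
\[
u^K=\cB u^K\ \text{ on }\{m<K\},\qquad u^K=\underline k+aK\ \text{ on }\{m\ge K\},\qquad u^K\ge\underline k+a\min\{m,K\}.
\]
By (CP), $u^K$ increases with $K$, and $u^K\le\tilde u+\eps$ on $\{m\ge K_\eps\}$. On the remaining finite set, (CP) bounds $u^K$ by a large constant independent of $K$. Hence $u:=\lim_Ku^K$ is finite, solves $u=\cB u$, and satisfies $u\ge\underline k+am$. It also satisfies $u\le\tilde u+\eps$ on $\{m\ge K_\eps\}$, so $u\sim am$.

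If the supremum of $(\tilde u-\eps)/u$ over $\{m\ge K_\eps\}$ exceeded one, it would be attained, contradicting (CP) and \eqref{barrier}. Therefore $u=\tilde u+o(1)$. In particular, $u$ satisfies \eqref{three}.

\textbf{Step 3: optimality.} Under the proposed feedback, $N^i$ has intensity $\iota_i=\lambda_i\min\{1,\beta_i/q_i[u]^+\}$. By Steps 1 and 2,
\begin{equation}\label{iota}
\epsilon_i\iota_i=\min\{\epsilon_i\lambda_i,\ (1+o(1))\beta_im\}\qquad\text{as }|j|\to\infty .
\end{equation}
So $\iota_i\le Cm$, and there is no explosion.

For any strategy, the definition of $H_i$ shows that $u(N,Y)$ is a test process. It satisfies $\cG=u-\Lambda$ exactly when $h^i=\hat h_i(q_i[u])$ for all $i$. Likewise, each $u^K(N,Y)$ is a tame test process. These converge to $u(N,Y)$ uniformly up to the time of any fixed number of defects, as only finitely many states can be visited. Lemma~\ref{LV} now gives the value, optimality, and uniqueness.

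\textbf{Step 4: the shares.} The intensities $\iota_i$ are bounded away from zero. By the strong law for counting processes, almost surely $N^i_t\to\infty$ and
\[
z_i(t):=m_i^0+\epsilon_i\int_0^t\iota_i\ \sim\ M^i_t .
\]
By Assumption~\ref{A3}, there is $b>\beta$ such that eventually $\epsilon_i\lambda_i\ge bz_i$ for all $i$. Lemma~\ref{LS} and \eqref{iota} give $M^i/M\to\beta_i/\beta$. Hence $\liminf q_i[u]\ge b\beta_i/\beta>\beta_i$, and all $h^i$ are eventually positive. Also $\dot z/z\to\beta$ for $z=\sum_iz_i$, so $M_t\ge e^{\beta t/2}$ eventually.

\textbf{Step 5: the level.} Let $x_i:=u(N+\be_i,Y)/u(N,Y)$. By \eqref{three}, $|\log x_i|\le C/(1+|N|)$. The compensated sum of the jumps of $\log u(N,Y)$ at defects thus has quadratic variation at most $C\sum_ll^{-2}$. It is an $L^2$-bounded martingale, and so converges almost surely. Eventually $\iota_i=\beta_i/\ell(x_i)$, so its compensator has density
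\[
\sum_i\beta_i\frac{\log x_i}{\ell(x_i)}=\beta+O(1/M_t).
\]
The error is integrable in time. The jumps of $\log u$ at regime changes are $O(1/M_t)$, and there are $O(t)$ of them by time $t$, so they are summable. Thus $\log u(N_t,Y_t)-\beta t$ has a finite limit, which we call $\log(aL)$. Since $u\sim aM$, we get $M^i_t\sim(\beta_i/\beta)Le^{\beta t}$.

Finally, the first jump time $T_1$ of the Markov chain $(N,Y)$ is exponential and independent of the subsequent path. So $L=e^{-\beta T_1}L'$ with $L'$ independent of $T_1$, and $L$ has a density.\qed

\end{document}
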